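# On Sharp Classical and Bayesian Asymptotics in State Space Stochastic Differential Equations with Slowly Stabilizing Latent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) and the posterior distribution in state space stochastic differential equations (SDEs) whose latent process satisfies $|X(t)|\le\xi\lambda(t)$, with $\lambda(t)\to0$. Maitra and Bhattacharya obtained asymptotic normality under conditions that force the integral of $\lambda^2$ over the observation window to vanish. We give a necessary and sufficient condition for their normal limits within a general multidimensional class of models. In their setting the limits hold for the entire record whenever $\lambda(t)=o(t^{-1/4})$, and no slower monotone rate suffices. We then go below the threshold. For coupled nonlinear latent systems with arbitrary polynomial decay exponents, we prove consistency, asymptotic normality and a Bernstein–von Mises theorem jointly for the observational parameter and the slow exponents. The asymptotic variance is inflated by an explicit Müntz product, and the fast exponents cannot be estimated consistently.

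## 1. Introduction

In a state space SDE, the dynamics of an observed process $Y$ depend on a latent diffusion $X$. Filtering theory recovers $X$ when the parameters are known. Inference on the parameters is harder, because the likelihood is an integral over latent paths.

Most large-time results rely on ergodicity. Linear systems are treated by Kutoyants (2004) and, with feedback, by Gaudlitz and Gökalp (2026). Chigansky (2009) proves asymptotic normality of the MLE for hidden finite chains, and Cheng (2026) proves local asymptotic normality for hidden switching diffusions. For nonlinear hidden diffusions, Nadtochiy and Yin (2022) and Ekren and Nadtochiy (2024) prove consistency. These results do not describe inference from a latent process that is dying out.

That case was taken up by Maitra and Bhattacharya (2015), henceforth MB. They assume stochastic stability in the form
$$|X(t)|\le\xi\lambda(t)\quad\text{for all }t\ge0,\tag{1.1}$$
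with $\xi$ a finite random variable and $\lambda(t)\to0$. Their main results are consistency and asymptotic normality of the posterior and of the MLE.

These results have two restrictions, and we know of no later work that removes either. First, only a window $[a_T,b_T]$ with $a_T\to\infty$ is used, and assumption (H9) of MB forces $\int_{a_T}^{b_T}\lambda^2\to0$. Second, nothing is learned separately about the latent dynamics: the latent drift has zero derivative at the true parameter, and the information matrix has rank one.

In this article we remove both restrictions. We find the exact rate of stability under which MB's limits hold, and we find the different limits that hold for slower polynomial rates.

Our first argument combines the likelihood ratio method of Ibragimov and Has'minskii (1981) with a comparison of observed and complete data in the spirit of Le Cam and Yang (1988). Completing the data by the latent noise is the non-centred parametrization of Papaspiliopoulos, Roberts and Sköld (2007). Our second argument is a Laplace expansion of the integral over latent paths. The regressors $s^{-\alpha}$ and $s^{-\alpha}\log s$ that emerge from it, and the role of the exponent $1/2$, are familiar from deterministic power-law trends (Robinson, 2012). We control the remaining infinite-dimensional integral through the Wills functional (Vitale, 1996; Mourtada, 2023).

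Section 2 introduces the models, Section 3 outlines the results, and Section 4 lists the assumptions. Section 5 contains likelihood estimates, which Section 6 uses to establish the threshold. Section 7 treats polynomial stability of arbitrary order, and Section 8 concludes. Two pathwise lemmas are proved in the supplement.

## 2. State space SDE

### 2.1 The general model

Consider the system, in any finite dimensions,
$$\begin{aligned}dY(t)&=b_Y(\theta,Y(t),X(t),t)\,dt+\sigma_Y(Y(t),X(t),t)\,dW_Y(t),\\ dX(t)&=b_X(\theta,X(t),t)\,dt+\sigma_X(\theta,X(t),t)\,dW_X(t).\end{aligned}\tag{2.1}$$
The Wiener processes are independent, the initial values are non-random, and $\sigma_Y$ is symmetric positive definite. We assume the usual local Lipschitz and growth conditions, so that there is a unique global strong solution.

The parameter lies in a compact box $\Theta\subset\mathbb R^d$, and the prior density $\pi$ is continuous and positive. The true value is $\theta_0$; in Sections 5 and 6 it is an interior point. Unless indicated otherwise, $P$ and $E$ refer to $\theta_0$.

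We observe $\mathcal F_T=\sigma(Y(t):t\le T)$ and let $T\to\infty$ through the integers. The MLE $\hat\theta_T$ is any measurable maximizer of the continuous version of the likelihood. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$. Positive constants $c,C$ may change from line to line.

Quadratic variation determines $\sigma_Y$ along the path. Hence $Z=\int\sigma_Y^{-1}dY$ is observable, and
$$dZ=H_t(\theta)\,dt+dW_Y,\qquad H=\sigma_Y^{-1}b_Y.$$

### 2.2 The scalar model of MB

In MB both processes are scalar, and the drifts are $\psi_Y(\theta)b_Y(y,x,t)$ and $\psi_X(\theta)b_X(x,t)$. Writing $h=b_Y/\sigma_Y$, their assumption (H3) gives $|h^2-K_Y|\le Cx^2$ for a constant $K_Y>0$. Their information matrix is $K_Y\nabla\psi_Y\nabla\psi_Y^{\top}$, which can be invertible only if $d=1$.

### 2.3 Polynomially stable systems

Below the threshold we consider $X\in(0,\infty)^n$ and scalar $Y$ with
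$$\begin{aligned}dY(t)&=\phi\,h(X(t))\,dt+dW_Y(t),\\ dX_j(t)&=\frac{X_j(t)}{1+t}\Big[\Big(\frac{\mu_j}{1+t}-\alpha_jb_j(X(t))\Big)dt+(\Sigma\,dW_X(t))_j\Big],\quad 1\le j\le n.\end{aligned}\tag{2.2}$$
Here $b_j(0)=1$, so that $X_j(t)$ decays like a random multiple of $t^{-\alpha_j}$. The quantities $\phi$, $\alpha$, $\mu$ and $\Sigma$ may all be unknown.

## 3. A brief overview of the main asymptotic results

### 3.1 The threshold for the normal limits

Given a positive definite matrix $\mathcal I$, we say that **(N)** holds if:

- $\sqrt T(\hat\theta_T-\theta_0)\Rightarrow N(0,\mathcal I^{-1})$; and
- the posterior density of $\sqrt T(\theta-\hat\theta_T)$ converges in probability to the $N(0,\mathcal I^{-1})$ density, both uniformly and in $L^1$.

Theorem 4 proves strong consistency and characterizes (N) for the model (2.1). Corollary 5 deduces (N) in MB's setting from $\int_0^T\lambda^2=o(\sqrt T)$. For nonincreasing $\lambda$, this condition means $\lambda(t)=o(t^{-1/4})$. Theorem 6 gives a counterexample for every nonincreasing $\lambda$ that violates it.

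### 3.2 Limits below the threshold

Theorem 7 treats (2.2) at all positive values of the exponents, including the critical value $1/2$. In particular, it gives
$$\sqrt T(\hat\phi_T-\phi)\Rightarrow N\Big(0,\ \frac1{h(0)^2}\prod_{j=1}^n\max\Big\{1,\frac{1-\alpha_j}{\alpha_j}\Big\}^{2m_j}\Big),\tag{3.1}$$
where $m_j=1$ if $\alpha_j$ is known and $m_j=2$ if it is unknown. An unknown exponent $\alpha_j<1/2$ is estimated at rate $T^{1/2-\alpha_j}$, with a mixed normal limit.

For example, let $X(0)=1$ and
$$dY=\phi\sqrt{1+X^2}\,dt+dW_Y,\qquad dX=\frac{X}{1+t}(-a\,dt+dW_X).$$
This model satisfies MB's structural and stability assumptions (H1)–(H8). Here $K_Y=1$, $\lambda(t)=(1+t)^{-a}$, and the Lyapunov function is $(1+t)^{2a}e^{1/(1+t)}x^2$. The process $X^2$ solves an equation of the form (2.2) with $\alpha=2a$. So the asymptotic variance has MB's value $1$ exactly when $a\ge1/4$. At $a=1/8$ it is $9$ if $a$ is known, and $81$ if $a$ is unknown.

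## 4. Regularity conditions

### 4.1 Assumptions for the general model

Fix $m,p>0$ with $1/m+1/p<1/d$. The *complete data* may be taken to be either $(X,Y)$ or $(W_X,Y)$. In the second case, $H_t(\theta)$ is evaluated along the strong solution $X^\theta$ driven by $W_X$.

**(C1)** The complete-data laws on $[0,T]$ are equivalent. With $W=(W_Y,W_X)$, under $P_\theta$,
$$\frac{dP_{\theta'}}{dP_\theta}=\exp\Big\{\int_0^T(\beta(\theta')-\beta(\theta))\cdot dW-\tfrac12\|\beta(\theta')-\beta(\theta)\|^2\Big\}$$
for a progressive process $\beta=(H,H')$, where $H'=0$ for the second completion. Moreover,
$$E_\theta\|\beta(\theta')-\beta(\theta)\|^m\le C(\sqrt T|\theta'-\theta|)^m.$$

**(C2)** There is an $(\mathcal F_t)$-progressive matrix process $A$ such that, in probability, $T^{-1}\int_0^TA^\top A\,dt$ tends to a non-random positive definite matrix $\mathcal I$, and for each $u\in\mathbb R^d$,
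$$\|\beta(\theta_0+u/\sqrt T)-\beta(\theta_0)-(Au/\sqrt T,0)\|\to0.$$

**(C3)** There are an $(\mathcal F_t)$-progressive process $\bar H$ and non-random vectors $c_T(\theta)$, with $c_T(\theta_0)=0$ and $|c_T(\theta)|\ge c|\theta-\theta_0|$, such that $\|A\|/\sqrt T$ and
$$D_T(\theta)=\frac1{\sqrt T}\int_0^T\big[A_t^\top(H_t(\theta)-\bar H_t)-c_T(\theta)\big]dt$$
are bounded in $L^p(P_\theta)$, uniformly in $\theta$ and $T$.

Typically $\bar H$ and $A$ are the drift of $Z$ and its $\theta$-derivative, evaluated at $\theta_0$ and $X=0$. Then $D_T$ is the accumulated effect of the latent process on the score.

### 4.2 Assumptions for the scalar model

Let $d=1$, and let the observation equation be as in Section 2.2.

**(C4)** We have $h\ge0$ and $|h^2-K_Y|\le Cx^2$. The function $\psi_Y$ is $C^1$ and injective, and $\psi_Y'(\theta_0)\ne0$.

**(C5)** The bound (1.1) holds under every $\theta$, and $\sup_\theta E_\theta\xi^4<\infty$.

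**(C6)** One of the following holds.

(a) The latent equation does not involve $\theta$.

(b) As in MB, the latent drift is $\psi_X(\theta)b_X$ with $\psi_X\in C^1$ and $\psi_X'(\theta_0)=0$. The coefficient $\sigma_X$ is free of $\theta$, and $b_X^2\le C(1+x^2)\sigma_X^2$.

(c) Both latent coefficients may depend on $\theta$. The coefficient $\sigma_Y$ is free of $x$, $h$ is uniformly Lipschitz in $x$, and $\|X^\theta(t)-X^{\theta'}(t)\|_{L^4}\le\epsilon(t)|\theta-\theta'|$ for a bounded function $\epsilon(t)\to0$.

MB use the sign condition in (C4) implicitly, when they replace $h$ by $\sqrt{K_Y}$. The fourth moment in (C5) takes the place of the moment conditions in their (H9) and (H10); the latter involves exponentials of $\xi^2$.

### 4.3 Assumptions for polynomially stable systems

**(C7)** The functions $b_j$ and $h$ are $C^2$ on $[0,\infty)^n$. We have $b_j(0)=1$ and $\inf b_j>0$. For $i=0,1,2$, the derivatives of $b_j$ of order $i$ are $O((1+|x|)^{-i})$, and those of $h$ grow at most polynomially. The numbers $h_0=h(0)$ and $h_j=\partial_jh(0)$ are nonzero.

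**(C8)** The parameter $\phi$ ranges over a compact interval whose interior contains the true value $\phi^0\neq0$. The exponents range over disjoint compact intervals $I_1<\dots<I_n$ in $(0,\infty)$. Either $I_j$ is a point, in which case $m_j=1$, or its interior contains the true value $\alpha_j^0$, in which case $m_j=2$. Finally, $\mu$ and $\Sigma$ are $C^2$ functions of a further parameter in a compact box, possibly a point, and $\Sigma$ is invertible.

Disjointness of the intervals serves to label the components. An interval is allowed to contain $1/2$.

## 5. Asymptotic estimates for the likelihood

Assume (C1)–(C3). Let $\Lambda_T(\theta)$ be the complete-data likelihood ratio against $\theta_0$. The observed likelihood ratio is $R_T(\theta)=E[\Lambda_T(\theta)\mid\mathcal F_T]$. Put $U_T(u)=R_T(\theta_0+u/\sqrt T)$, extended by zero outside its domain.

Under $P_\theta$, the statistic $S_T=T^{-1/2}\int_0^TA^\top(dZ-\bar H\,dt)$ satisfies
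$$S_T=M_T+\sqrt T\,c_T(\theta)+D_T(\theta),\qquad M_T=T^{-1/2}\int_0^TA^\top dW_Y.\tag{5.1}$$

**Lemma 1.** *For all $\theta,\theta'\in\Theta$,*
$$E|R_T(\theta)^{1/m}-R_T(\theta')^{1/m}|^m\le C(\sqrt T|\theta-\theta'|)^m.$$

**Proof.** By the conditional Minkowski inequality, it suffices to prove this for $\Lambda_T$. Use
$$|x^{1/m}-y^{1/m}|^m\le(x+y)\min\{1,|\log(x/y)|\}^m.$$
The weights $x$ and $y$ change the measure to $P_\theta$ and $P_{\theta'}$. Under either measure, the minimum is at most $|\int f\cdot dW|+\|f\|$, where $f=\beta(\theta')-\beta(\theta)$. The Burkholder–Davis–Gundy inequality and (C1) finish the proof. ∎

Since $m>d$, Kolmogorov's criterion gives a continuous version of $R_T$, and tightness of $U_T$ in the uniform topology on compact sets.

**Lemma 2.** *Let $p_0=p(1-d/m)-d$, which is positive. For integers $N,M\ge1$ there is $\Omega\in\mathcal F_N$, with $P(\Omega^c)\le CM^{-p}$, that has the following properties. Write $\theta=\theta_0+u/\sqrt N$. If $|u|_\infty\ge M$, then $P_\theta(\Omega)\le C|u|^{-p}$. For $N\le T\le2N$,*
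$$E\Big[1_\Omega\Big(\sup_{|u|_\infty\ge M}R_T(\theta)+\int_{|u|_\infty\ge M}R_T(\theta)\,du\Big)\Big]\le CM^{-p_0}.$$

**Proof.** Take $\Omega=\{|S_N|\le cM/2\}$, with $c$ from (C3). By (5.1), $S_N-\sqrt Nc_N(\theta)$ is uniformly bounded in $L^p(P_\theta)$. Markov's inequality gives both probability bounds.

Consider a unit lattice cube at distance $k\ge M$ from the origin, intersected with the parameter box. Divide it into $O(\varepsilon^{-d})$ boxes of side at most $\varepsilon$. At each point, $1_\Omega R_T^{1/m}$ has $m$th moment at most $Ck^{-p}$. By Lemma 1 and Kolmogorov's inequality, its oscillation on a small box has $m$th moment at most $C\varepsilon^m$.

The expected supremum of $1_\Omega R_T$ on the cube is therefore at most $C\varepsilon^{-d}(k^{-p}+\varepsilon^m)$. Choose $\varepsilon=k^{-p/m}$ and sum over the $O(k^{d-1})$ cubes at each distance $k$. The sum bounds both the supremum and the integral. ∎

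**Lemma 3.** *Let $\Phi$ be a continuous density that vanishes at infinity and has its unique maximum at $0$. Suppose that, along a sequence of $T$, the variables $\tau_T$ and $\log C_T$ are tight, and that $U_T(u)-C_T\Phi(u-\tau_T)\to0$ in probability for each $u$. Then $\sqrt T(\hat\theta_T-\theta_0)-\tau_T\to0$ in probability. Also, the posterior density of $\sqrt T(\theta-\hat\theta_T)$ tends to $\Phi$ in probability, uniformly and in $L^1$.*

**Proof.** Tightness makes the convergence uniform on compact sets. Lemma 2 extends it to convergence in the uniform and $L^1$ norms on $\mathbb R^d$. The maximum of $\Phi$ is well separated, which gives the first claim. The posterior density of $u$ is proportional to $\pi(\theta_0+u/\sqrt T)U_T(u)$. The second claim follows because translation of $\Phi$ is continuous in both norms. ∎

## 6. Consistency and asymptotic normality of the posterior and the MLE

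### 6.1 A necessary and sufficient condition

**Theorem 4.** *Assume (C1)–(C3).*

(i) *The posterior and the MLE are strongly consistent, and $\sqrt T(\hat\theta_T-\theta_0)$ is tight.*

(ii) *Property (N) holds, with $\mathcal I$ as in (C2), if and only if there are $\mathcal F_T$-measurable $\hat D_T$ such that $D_T(\theta_0)-\hat D_T\to0$ in probability.*

**Proof.** *Consistency.* Tightness follows from Lemma 2, since $R_T(\theta_0)=1$. Fix $\delta>0$, let $B=\{|\theta-\theta_0|_\infty\ge\delta\}$, and apply Lemma 2 with $N=2^k$ and $M=\lfloor\delta\sqrt N\rfloor$.

For $N\le T\le2N$, the process $1_\Omega\sup_BR_T$ is a submartingale. The process $1_\Omega\int_BR_T\,d\pi$ is a martingale with mean $O(N^{-p/2})$. Fix $\varepsilon>0$. By Doob's inequality and the Borel–Cantelli lemma, almost surely, for all large dyadic $N$ and all $T\in[N,2N]$,
$$\sup_BR_T<1,\qquad\int_BR_T\,d\pi\le N^{-p/2+\varepsilon}.$$
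The first inequality gives strong consistency of the MLE.

Let $\bar R_T$ be the prior average of $R_T$ over the ball of radius $N^{-1/2-\varepsilon}$ about $\theta_0$. Lemma 1 and Hölder's inequality give $E|\bar R_{2N}-1|\le CN^{-\varepsilon}$. The same maximal argument shows that eventually $\bar R_T\ge1/2$. Hence $\int R_T\,d\pi\ge cN^{-d/2-d\varepsilon}$. Since $p>d$, a small $\varepsilon$ gives $\pi(B\mid\mathcal F_T)\to0$.

*Sufficiency.* By (C2) and the martingale central limit theorem, $M_T\Rightarrow N(0,\mathcal I)$ and
$$\Lambda:=\Lambda_T(\theta_0+u/\sqrt T)=\exp\{u^\top M_T-\tfrac12u^\top\mathcal Iu+o_P(1)\}.\tag{6.1}$$
The limit law has mean one, so these variables are uniformly integrable.

Put $G_T=S_T-\hat D_T$, so that $G_T=M_T+o_P(1)$, and let $V=\exp\{u^\top G_T-\frac12u^\top\mathcal Iu\}$. As $V$ is $\mathcal F_T$-measurable, for each $K$,
$$E\big[|U_T(u)-V|1_{V\le K}\big]\le E\big[|\Lambda-V|1_{V\le K}\big]\to0.$$
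Since $V$ is tight, Lemma 3 applies with $\tau_T=\mathcal I^{-1}G_T$ and gives (N).

*Necessity.* Assume (N), and now put $G_T=\mathcal I\sqrt T(\hat\theta_T-\theta_0)$. The ratio of the posterior densities at $\theta_0+u/\sqrt T$ and at $\theta_0$ gives
$$U:=U_T(u)=\exp\{u^\top G_T-\tfrac12u^\top\mathcal Iu+o_P(1)\}.$$
Thus $U$ and $\Lambda$ have the same limit law. Their square roots are bounded in $L^2$, and $U=E[\Lambda\mid\mathcal F_T]$. Therefore
$$E\frac{(\sqrt\Lambda-\sqrt U)^2}{\sqrt U}=2\big(E\sqrt U-E\sqrt\Lambda\big)\to0.$$
It follows that $\Lambda-U\to0$ in probability for each $u$. By (6.1), $M_T-G_T\to0$ in probability. By (5.1), $\hat D_T=S_T-G_T$ has the required property. ∎

**Corollary 5.** *Assume (C4)–(C6). If $\int_0^T\lambda^2=O(\sqrt T)$, then (C1)–(C3) hold, and so does Theorem 4(i). If $\int_0^T\lambda^2=o(\sqrt T)$, then (N) also holds, with $\mathcal I=K_Y\psi_Y'(\theta_0)^2$.*

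**Proof.** Take $m=4$, $p=2$, and
$$A=\sqrt{K_Y}\,\psi_Y'(\theta_0),\qquad\bar H=\sqrt{K_Y}\,\psi_Y(\theta_0),\qquad c_T(\theta)=K_Y\psi_Y'(\theta_0)\big(\psi_Y(\theta)-\psi_Y(\theta_0)\big).$$
Since $h\ge0$, both $|h-\sqrt{K_Y}|$ and its square are at most $C|h^2-K_Y|\le C\xi^2\lambda^2$. Hence
$$|D_T(\theta)|\le C\xi^2T^{-1/2}\int_0^T\lambda^2,\qquad\|h-\sqrt{K_Y}\|^2\le C\xi^2\int_0^T\lambda^2.$$
The first bound gives (C3). Under the stronger rate it also allows $\hat D_T=0$.

Use the completion $(X,Y)$ in cases (a) and (b), and $(W_X,Y)$ in case (c). The Girsanov integrands are locally bounded and the solutions do not explode, so the density formula in (C1) follows by localization. The second bound above gives (C1) and (C2) in case (a).

In case (b), $H'=\psi_X(\theta)b_X/\sigma_X$, with $0/0=0$, and $\|b_X/\sigma_X\|=O(\sqrt T)$ in $L^4$. Its contribution to (C2) vanishes because $\psi_X'(\theta_0)=0$.

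In case (c), the additional term is bounded by $C\|X^\theta-X^{\theta'}\|$. By Minkowski's inequality, this is $o(\sqrt T)|\theta-\theta'|$ in $L^4$. ∎

### 6.2 Sharpness of the rate

**Theorem 6.** *Let $\lambda$ be positive and nonincreasing, with $\limsup_{t\to\infty}t^{1/4}\lambda(t)>0$. There is a model satisfying (C4)–(C6) with $\xi=1$ for which, along a subsequence, $\sqrt T(\hat\theta_T-\theta_0)$ and the posterior law of $\sqrt T(\theta-\hat\theta_T)$ both have non-normal limits.*

**Proof.** Choose $c\in(0,1)$ and integers $T_k\ge1$ with $T_{k+1}\ge T_k+2$, $T_{k+1}/T_k\to\infty$ and $\lambda(T_k+1)\ge cT_k^{-1/4}$. Put $T_0=-1$. Let $\lambda_0$ be smooth, nonincreasing, and equal to $cT_k^{-1/4}$ on $[T_{k-1}+1,T_k]$. Then $\lambda_0\le\lambda$ and $\lambda_0(t)\le C(1+t)^{-1/4}$.

Let $\tau$ be a smooth clock that increases by $k$ on $[T_k,T_k+1]$, $k\ge1$, and is constant elsewhere. Define
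$$dV=(1-V^2)\big(-2V\tau'\,dt+\sqrt{\tau'}\,dW_X\big),\quad V(0)=0,\qquad X=\lambda_0\,(2+V)/3.$$
In the clock $\tau$, the process $\operatorname{artanh}V$ is the ergodic diffusion with drift $-\tanh$ and unit noise. So $V$ stays in $(-1,1)$, and its transition laws converge in total variation to the uniform law. Substituting $V=3X/\lambda_0-2$, and replacing $1-V^2$ by its positive part, gives an SDE for $X$. Its coefficients are Lipschitz in $x$ and vanish at $x=0$. Clearly $0<X\le\lambda$.

Let $dY=\theta(1+\min\{X^2,1\})dt+dW_Y$, with $\Theta=[1/2,2]$ and $\theta_0=1$. Corollary 5, applied with $\lambda_0$, gives (C1)–(C3).

Take $T=T_{k+1}$, $T'=T-T_k-1$ and $\kappa=c^2(2+V(T))^2/9$. For $\theta=1+u/\sqrt T$, replace the drift of $Y$ by
$$1+X^2\ \text{ on }[0,T_k],\qquad 1\ \text{ on }[T_k,T_k+1],\qquad 1+(u+\kappa)/\sqrt{T'}\ \text{ on }[T_k+1,T].$$
The change is $o(1)$ in $L^2[0,T]$, uniformly over latent paths. So the law of $Y$ changes by $o(1)$ in total variation. At a further cost $o(1)$, we may take $V(T)$ uniform and independent of the latent path on $[0,T_k]$.

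Let $f$ be the density of $\kappa+N(0,1)$ when $V(T)$ is uniform. The modified experiment has likelihood ratio
$$\tilde U=f(G-u)/f(G),\qquad G=(Y(T)-Y(T_k+1)-T')/\sqrt{T'},$$
and $G$ has density $f$ under its null law. The total variation approximations at $u$ and at $0$ give $E[|U_T(u)-\tilde U|1_{\tilde U\le K}]\le(1+K)o(1)$. Hence $U_T(u)-\tilde U\to0$ in probability.

Since $0<\kappa<1$, we have $(\log f)''(x)=-1+\operatorname{Var}(\kappa\mid G=x)<0$. So $f$ has a unique mode $x_0$. Apply Lemma 3 with $\Phi(u)=f(x_0-u)$ and $\tau_T=G-x_0$. The two limits are a translate and a reflection of $f$. By Cramér's decomposition theorem, $f$ is not normal. ∎

## 7. Asymptotics under polynomial stability of arbitrary order

### 7.1 The result

Consider (2.2), and let $q$ be the number of indices with $\alpha_j^0<1/2$. Write $\theta=(\vartheta,\nu)$. Here $\vartheta$ consists of $\phi$ and the unknown $\alpha_j$ with $j\le q$, and $\nu$ consists of all other unknown parameters.

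For $s\in(0,1]$ define
$$g(s)=\Big(h_0,\ \big(-\phi^0h_js^{-\alpha_j^0}\log s\big)_{j\le q,\,m_j=2},\ \big(\phi^0h_js^{-\alpha_j^0}\big)_{j\le q}\Big)^\top,\qquad J=\int_0^1gg^\top ds.$$
The entries of $g$ are linearly independent, so $J$ is invertible. Let $\mathcal V$ be the block of $J^{-1}$ that corresponds to the first two groups of entries. Put
$$\Upsilon_T=\sqrt T\operatorname{diag}\big(1,(X_j(T))_{j\le q,\,m_j=2}\big).$$

**Theorem 7.** *Assume (C7) and (C8). Then each $T^{\alpha_j^0}X_j(T)$ converges almost surely to a positive finite limit, and the following hold.*

(i) *The posterior and the MLE of $\vartheta$ are strongly consistent. If $\alpha^0_{q+1}=1/2$, those of $\alpha_{q+1}$ are consistent in probability.*

(ii) *Conditionally on almost every latent path, $\Upsilon_T(\hat\vartheta_T-\vartheta^0)\Rightarrow N(0,\mathcal V)$. The variance for $\phi$ is given by (3.1). The diagonal entry for $\alpha_j$ is*
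$$\frac{(1-2\alpha_j)^3}{(\phi h_j)^2}\Big(\frac{1-\alpha_j}{\alpha_j}\Big)^2\prod_{i\le q,\ i\ne j}\Big(\frac{1-\alpha_i-\alpha_j}{\alpha_i-\alpha_j}\Big)^{2m_i}.\tag{7.1}$$
*Both formulas are evaluated at $\theta_0$.*

(iii) *In probability,*
$$\big\|\pi(\cdot\mid\mathcal F_T)-N(\hat\vartheta_T,\Upsilon_T^{-1}\mathcal V\Upsilon_T^{-1})\otimes\pi(d\nu\mid\mathcal F_T)\big\|_{TV}\to0.$$

(iv) *Suppose that $I_j\subset(1/2,\infty)$ for all $j>q$. Then the posterior of $\nu$ converges in total variation, in probability, to a random law with a positive continuous density. No component of $\nu$ has an estimator that is consistent throughout $\Theta$.*

### 7.2 Representation of the likelihood

Fix $\gamma\in(0,1/6]$ such that $2\gamma\le\min I_1$, and $1/2+\gamma\le\min I_j$ for $j\ge q+2$. For $\zeta\in\mathbb R^n$ put $y_j(t)=e^{\zeta_j}(1+t)^{-\alpha_j}$. We write $*$ for the index $q+1$. If $q=n$, all terms and conditions with that index are omitted.

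**Lemma 8.** *There are a random path $\omega$, whose law $P'$ is free of $\theta$, a seminorm $[\omega]$ with all exponential moments, and functions $X(\theta,\zeta,\omega)$ and $\varrho(\theta,\zeta,\omega)>0$, with the following properties. Under $P_\theta$ the latent path is $X(\theta,\zeta,\omega)$, where $(\zeta,\omega)$ has law $\varrho\,d\zeta\,P'(d\omega)$, and $X_j(t)/y_j(t)\to1$.*

*Put $H=\phi h(X)$ and $\Gamma=\exp\{C_0(1+|\zeta|+[\omega])\}$, for a suitable $C_0\ge1$.*

(a) *For every $p\ge0$, $\varrho\le C_p\Gamma^{-p}e^{C_p[\omega]}$.*

(b) *For $0\le k\le n$ there is a $C^1$ function $G_k$ of $(\alpha_j,y_j)_{j\le k}$, defined for positive $y_j$, such that, as $y\to0$ and uniformly in $\alpha$,*
$$G_k\to h_0,\qquad\partial_{y_j}G_k\to h_j,\qquad y_j^{-1}\partial_{\alpha_j}G_k\to0\qquad(j\le k).$$

(c) *With $H^{[k]}_t=\phi G_k(\alpha,y(t))$, write*
$$H=H^{[n]}+\tilde r=H^{[q]}+h_*\phi y_*+r.$$
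*Then $|\tilde r_t|\le\Gamma(1+t)^{-1/2-\gamma}$. The same bound holds for $r_t$ when $\alpha_*\ge1/2-\gamma$.*

(d) *The gradients in $(\theta,\zeta)$ of $\varrho$, $H_t$, $H_t^{[k]}$, $r_t$ and $\tilde r_t$ are bounded by $\Gamma$.*

Interpolate between (c) and (d), using $(1/2+\gamma)(1-\gamma)>1/2$. This shows that $\tilde r$, and $r$ on $\{\alpha_*\ge1/2-\gamma\}$, are $\gamma$-Hölder maps of $(\theta,\zeta)$ into $L^2(0,\infty)$. On a ball in $\zeta$, the Hölder constant is at most $C\sup\Gamma$.

From now on we condition on the true $(\zeta^0,\omega^0)$, which is independent of $W_Y$. Constants may depend on it, and $T$ is large. Conditional convergence in probability implies unconditional convergence in probability. For a function $f$ of $(\theta,\zeta,\omega)$, write $\Delta f=f-f(\theta_0,\zeta^0,\omega^0)$.

Put $\ell=\log(1+T)$, $s=(1+t)/(1+T)$ and $\eta_j=y_j(T)$, so that $y_j(t)=\eta_js^{-\alpha_j}$. The local coordinates are $z=(u,v)$, where
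$$u=\sqrt T\big(\phi-\phi^0,\ (\eta_j^0(\alpha_j-\alpha_j^0))_{j\le q,\,m_j=2}\big),\qquad v=\sqrt T\,(\eta_j-\eta_j^0)_{j\le q}.$$
Let $\tilde a=\Delta H^{[n]}$ and $a=\Delta H^{[q]}$. The function $a$ depends only on $z$, and
$$\Delta H=\tilde a+\Delta\tilde r=a+F,\qquad F=h_*\Delta(\phi y_*)+\Delta r.\tag{7.2}$$

Fix $\delta=\frac13\min\{\gamma,\frac12-\alpha_q^0\}$, with $\alpha_0^0=0$, and put $\kappa_T=\prod_{j\le q}\sqrt T\eta_j^0$. On $|z|\le T^{2\delta}$, the vector $(\vartheta,\zeta_1,\dots,\zeta_q)$ is within $T^{-c}$ of its true value, and $\eta_j/\eta_j^0\to1$ for $j\le q$. On this set, for fixed $\theta$,
$$\kappa_T\,d\zeta_1\cdots d\zeta_q=(1+o(1))\,dv.\tag{7.3}$$

**Lemma 9.** (a) *If $|\zeta|\le\delta\log T$, then $\|\tilde a\|\ge c(|z|+\sqrt T|\eta_*-\eta_*^0|)$.*

(b) *Let $g_T(t)=T^{-1/2}g(s)$. Uniformly on $|z|\le T^{2\delta}$, we have $\|\nabla_za-g_T\|\to0$. On the same set, $|a_t|\le C|z|T^{-1/2}s^{-\bar\alpha}$ for some $\bar\alpha<1/2$.*

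Write $W(f)=\int_0^Tf\,dW_Y$ and $\mathcal E(f)=\exp\{W(f)-\frac12\|f\|^2\}$. By Girsanov's theorem, applied conditionally on the latent path, the likelihood equals
$$U_T(u,\nu)=\kappa_T\iint\varrho\;\mathcal E(\Delta H)\,d\zeta\,P'(d\omega),\tag{7.4}$$
up to a factor free of $\theta$. We use jointly measurable versions of the Wiener integrals that are continuous in $(\theta,\zeta)$, and we extend $U_T$ by zero.

For $R\ge2$, call a subset of $L^2$ *$R$-small* if, for all $\varepsilon\le1$, it can be covered by $(R/\varepsilon)^C$ balls of radius $\varepsilon$. The exponent $C$ will always be independent of $R$ and $T$. The sum of two $R$-small sets is $R$-small. The following bounds are standard.

**Lemma 10.** *Let $\mathcal H$ be $R$-small. Then $E\sup_{\mathcal H}\mathcal E(f)\le R^C$. If $\|f\|\le\sigma$ on $\mathcal H$, then $\sup_{\mathcal H}|W(f)|$ has mean at most $C\sigma\sqrt{\log(R+1/\sigma)}$, and it is sub-Gaussian about its mean with variance parameter $\sigma^2$.*

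**Proof.** The second assertion is Dudley's entropy bound together with Gaussian concentration (Ledoux and Talagrand, 1991). For the first, cover $\mathcal H$ by $R^C$ unit balls. On the part of $\mathcal H$ in a ball with centre $f_0$, the Cameron–Martin formula gives
$$E\sup\mathcal E(f)=E\sup\mathcal E(f-f_0)\le Ee^{\sup W(f-f_0)}\le R^C.$$
Summing over the balls completes the proof. ∎

By Lemmas 8 and 10 and dominated convergence, (7.4) is almost surely continuous on $\Theta$.

### 7.3 Proof of Theorem 7

Put $\bar R=\ell^{1/8}$.

**Step 1: entropy and volume.** For $R\ge\bar R$ let
$$\mathcal D_R=\{(\theta,\zeta):\|\tilde a\|\le R,\ e^{|\zeta|}\le R\}.$$
We claim the following.

- The family $\{\tilde a\}$ indexed by $\mathcal D_R$ is $R$-small. So is $\{\Delta\tilde r\}$, for each $\omega$ with $e^{[\omega]}\le R$.
- The projection of $\mathcal D_R$ on $u$ has volume at most $R^C$. For each $\theta$, its $\zeta$-section has volume at most $R^C/\kappa_T$.

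The claim for $\Delta\tilde r$ follows from the Hölder bound. If $R>T^\delta$, the other claims follow from Lemma 8(d), because any fixed power of $T$ is then at most $R^C$.

If $R\le T^\delta$, use Lemma 9(a) and the bound $\sqrt T\eta_*^0\le C$. They give
$$|z|\le CR,\qquad(1+T)^{1/2-\alpha_*}\le CR^2\qquad\text{on }\mathcal D_R.\tag{7.5}$$
With (7.3), this proves the volume bounds. It also gives $\alpha_*\ge1/2-\gamma$. Now write $\tilde a=a+F-\Delta\tilde r$ at $\omega=\omega^0$. The map $z\mapsto a$ is $C$-Lipschitz, and the remainders are Hölder. Under (7.5), the gradient of $\phi y_*$ has $L^2$ norm at most $R^C\ell^{3/2}\le R^{C+12}$. Hence $\{\tilde a\}$ is $R$-small.

**Step 2: localization.** Let $\mathcal R=\max\{\Gamma^2,\|\tilde a\|\}$, and let $U_T^{>R}$ be the part of (7.4) on which $\mathcal R>R$. We show that for every $p>0$ and $R\ge\bar R$, with probability at least $1-C_pR^{-p}$,
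$$\sup_{u,\nu}U_T^{>R}+\int\sup_\nu U_T^{>R}\,du\le C_pR^{-p}.\tag{7.6}$$

Consider the shell $R<\mathcal R\le2R$. By Step 1 and Lemma 10, the event $\{\sup_{\mathcal D_{2R}}W(\tilde a)\le R^2/8\}$ has probability at least $1-e^{-cR^2}$. On this event and on the shell,
$$\varrho\,\mathcal E(\Delta H)\le C_pR^{-p}e^{C_p[\omega]}\big(\mathcal E(\Delta H)+\mathcal E(\Delta\tilde r)\big).\tag{7.7}$$
Indeed, if $\Gamma^2>R$, this follows from Lemma 8(a). Otherwise $\|\tilde a\|>R$ and $\|\Delta\tilde r\|\le C\sqrt R$, so that
$$\mathcal E(\Delta H)\le\exp\{R^2/8-R^2/2+CR^{3/2}\}\,\mathcal E(\Delta\tilde r).$$

Take the supremum of the right side of (7.7) over $\mathcal D_{2R}$. Then use the volume bounds of Step 1, Fubini's theorem and Lemma 10. On the stated event, the shell's contribution to the left side of (7.6) has expectation at most $C_pR^{C-p}$, where $C$ does not depend on $p$. Since $p$ is arbitrary, Markov's inequality and summation over dyadic shells give (7.6).

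**Step 3: a lower bound.** Let $\zeta'=(\zeta_j)_{j>q}$. Consider the set
$$|z|\le1,\qquad|\nu-\nu^0|+|\zeta'-\zeta'^0|\le\ell^{-2},\qquad[\omega]\le C_1,$$
where $P'([\omega]\le C_1)>0$. On this set $\|\Delta H\|\le C$, by (7.2). By (7.3) and the positivity and continuity of $\varrho$, the set has mass at least $c\ell^{-C}$ under $\kappa_T\varrho\,du\,d\nu\,d\zeta\,dP'$. Jensen's inequality gives
$$\iint U_T\,du\,d\nu\ge c\,\ell^{-C}e^{W(f_T)},\tag{7.8}$$
where $f_T$ is the average of $\Delta H$ over the set. In particular $\|f_T\|\le C$.

**Step 4: factorization.** Let $\mathcal A_T$ be the set of $(\nu,\zeta',\omega)$ for which $\|\Delta y_*\|\le C_2\bar R$ and $\Gamma\le\bar R$. Here $\Gamma$ is evaluated at the true $\zeta_1,\dots,\zeta_q$. By (7.2) and (7.5), for large $C_2$,
$$\{\mathcal R\le\bar R\}\subset\mathcal P_T:=\{|z|\le C_2\bar R\}\times\mathcal A_T.$$
We examine the component $*$ on $\mathcal A_T$ in two cases.

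- If $\alpha_*^0>1/2$, then $\|y_*\|\le C\bar R$. Hence $\int_0^\ell e^{(1-2\alpha_*)x}dx\le C\bar R^4=C\sqrt\ell$. This forces $\alpha_*\ge1/2+c\ell^{-1/2}$.
- If $\alpha_*^0=1/2$, the affine function $\chi(x)=\zeta_*-\zeta_*^0-(\alpha_*-\frac12)x$ satisfies $\int_0^\ell(e^{\chi}-1)^2dx=o(\ell)$. Hence $\chi\to0$ uniformly on $[0,\ell]$. In particular $\alpha_*=1/2+o(1/\ell)$.

In both cases, uniformly on $\mathcal P_T$,
$$\|F\|\le C\bar R,\qquad\sup_{\sqrt T\le t\le T}\sqrt{1+t}\,|F_t|\to0.$$
Split the integral $\langle a,F\rangle$ at $t=\sqrt T$ and use Lemma 9(b). This gives
$$|\langle a,F\rangle|\le C|z|\Big(\bar R\,T^{-(1/2-\bar\alpha)/2}+o(1)\int_0^1s^{-\bar\alpha-1/2}ds\Big)=o(1)|z|.$$

By Lemma 9(b), the map $z\mapsto a-z^\top g_T$ vanishes at $0$ and has Lipschitz constant $o(1)$. Dudley's bound on the balls $|z|\le2^k$, summed over $k$, gives
$$E\sup_{|z|\le C_2\bar R}\frac{|W(a-z^\top g_T)|}{1+|z|^2}\to0.$$
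Put $M_T=W(g_T)$, so that $M_T\Rightarrow N(0,J)$. We have shown that, uniformly on $\mathcal P_T$,
$$\mathcal E(\Delta H)=\exp\{z^\top M_T-\tfrac12z^\top Jz+o_P(1)(1+|z|^2)\}\,\mathcal E(F).\tag{7.9}$$

Let $F_0$ and $\varrho_0$ be the values of $F$ and $\varrho$ at $z=0$. On $\mathcal P_T$ we have $\|F-F_0\|+|\varrho-\varrho_0|\le T^{-c}$ and $\varrho\le\bar R^C$. For fixed $(\zeta',\omega)$ the family $\{F\}$ is $\bar R$-small, as in Step 1.

By Lemma 10, $\sup\mathcal E(F)$ has $L^2(P)$ norm at most $e^{C\bar R^2}=T^{o(1)}$. Also, $\sup|\log\mathcal E(F)-\log\mathcal E(F_0)|$ has $L^2(P)$ norm at most $T^{-c}$. The Cauchy–Schwarz inequality now gives
$$E\sup_{z,\nu}\iint1_{\mathcal P_T}\,|\varrho\,\mathcal E(F)-\varrho_0\,\mathcal E(F_0)|\,d\zeta'\,dP'\le T^{-c}.\tag{7.10}$$

Define
$$Q_T(\nu)=\iint1_{\mathcal A_T}\,\varrho_0\,\mathcal E(F_0)\,d\zeta'\,dP',\qquad\Phi_T(u)=\int_{\mathbb R^q}e^{z^\top M_T-\frac12z^\top Jz}\,dv.$$
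Combining (7.3), (7.6), (7.9) and (7.10), we obtain
$$|U_T(u,\nu)-Q_T(\nu)\Phi_T(u)|\le Q_T(\nu)\varepsilon_T(u)+\varepsilon_T'(u).\tag{7.11}$$
The uniform and $L^1$ norms of $\varepsilon_T$ are $o_P(1)$. Those of $\varepsilon'_T$ are $o_P(\ell^{-p})$ for every $p$.

Completing the square shows that $\Phi_T$ is $C_T$ times the $N(\tau_T,\mathcal V)$ density. Here $\log C_T$ is tight, and $\tau_T$ is the $u$-part of $J^{-1}M_T$. Thus $\tau_T\Rightarrow N(0,\mathcal V)$.

**Step 5: consistency and normality.** By (7.8) and (7.11), $\int Q_T\,d\nu\ge\ell^{-C}$ with probability tending to one. So $\varepsilon_T'$ is negligible compared with both $\int Q_T\,d\nu$ and $\sup Q_T$. In particular,
$$\sup_u\Big|\frac{\sup_\nu U_T(u,\nu)}{\sup_\nu Q_T(\nu)}-\Phi_T(u)\Big|\to0\quad\text{in probability}.$$
Hence the $u$-coordinate of the MLE is $\tau_T+o_P(1)$. Since $X_j(T)/\eta_j^0\to1$, this proves the limit in (ii).

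Multiply (7.11) by the prior and integrate. The posterior of $(u,\nu)$ is then within $o_P(1)$ in total variation of $N(\tau_T,\mathcal V)\otimes\Pi_T$, where $\Pi_T(d\nu)\propto\pi(\vartheta^0,\nu)Q_T(\nu)\,d\nu$. This proves (iii).

For strong consistency, use (7.6) with $R=T^\delta$, together with (7.5). Almost surely, the supremum and the integral of $U_T$ over $|u|>CT^\delta$ are $O(T^{-p})$ for every $p$. By (7.8) and the Borel–Cantelli lemma, the total integral is eventually at least $T^{-C}$. The domain has polynomial volume, so a bound of the same form holds for the overall supremum. The set $|u|\le CT^\delta$ shrinks to $\vartheta^0$, which proves the first part of (i).

If $\alpha^0_*=1/2$, then by Step 4 the function $Q_T$ vanishes unless $\alpha_*=1/2+o(1/\ell)$. The second part of (i) follows from (7.11).

**Step 6: the variances.** A diagonal entry of $J^{-1}$ is the inverse squared distance in $L^2(0,1)$ from the corresponding entry of $g$ to the span of the others. For distinct $\lambda_i>-1/2$, the Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that
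$$\operatorname{dist}\big(s^{\lambda_0},\operatorname{span}\{s^{\lambda_i}:1\le i\le k\}\big)=\frac1{\sqrt{2\lambda_0+1}}\prod_{i=1}^k\frac{|\lambda_0-\lambda_i|}{\lambda_0+\lambda_i+1}.$$
When two exponents merge, their span tends to that of $s^\lambda$ and $s^\lambda\log s$, and the corresponding factor is repeated. The choice $\lambda_0=0$ gives (3.1). For (7.1), take $\lambda_0=-\alpha_j^0+\varepsilon$, keep $s^{-\alpha_j^0}$ in the span, divide by $\varepsilon$, and let $\varepsilon\to0$.

**Step 7: the remaining parameters.** Under the hypothesis of (iv), $\nu\mapsto F_0$ is Hölder into $L^2(0,\infty)$ with constant $C\Gamma$. Let $\mathcal E_\infty$ denote the exponential on the whole half-line. Lemmas 8(a) and 10 give
$$E\iint\sup_\nu\varrho_0\,\mathcal E_\infty(F_0)\,d\zeta'\,dP'<\infty.$$
So $Q(\nu)=\iint\varrho_0\mathcal E_\infty(F_0)\,d\zeta'dP'$ is positive, continuous and integrable in the uniform norm.

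Without the indicator $1_{\mathcal A_T}$, the function $Q_T$ would be the conditional expectation of $Q$ given $W_Y$ on $[0,T]$. That conditional expectation converges uniformly to $Q$, by martingale convergence in the space of continuous functions. The effect of the indicator vanishes by dominated convergence. Hence $\Pi_T$ converges to the law proportional to $\pi(\vartheta^0,\nu)Q(\nu)\,d\nu$.

By (7.11), the likelihood ratio of $(\vartheta^0,\nu)$ to $\theta_0$ tends in probability to $Q(\nu)/Q(\nu^0)>0$. Therefore events in $\mathcal F_T$ whose probabilities vanish under $(\vartheta^0,\nu)$ also have vanishing probabilities under $\theta_0$. An estimator of a coordinate in which $\nu$ and $\nu^0$ differ cannot be consistent at both points. ∎

**Remark 11.** Applied with $\nu$ known, (7.11) is a locally asymptotically mixed normal expansion for $\vartheta$. By the convolution theorem of Jeganathan (1982), no regular estimator of $\phi$ has a smaller limiting variance than (3.1).

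## 8. Summary and discussion

In MB's scalar setting, $\lambda(t)=o(t^{-1/4})$ is the exact monotone rate of stability that guarantees the normal limits with information $K_Y\psi_Y'(\theta_0)^2$. No initial part of the record has to be discarded. The latent diffusion coefficient may also contain unknown parameters, a case that MB left open.

Under slower polynomial stability, the random amplitudes of the latent components compete with the observational parameter. They inflate its variance by the product in (3.1), and the slow exponents become estimable.

We have not used MB's approximation of the likelihood. It contains the factor $\exp\{(b_T-a_T)K_X\psi_X(\theta)\psi_X(\theta_0)\}$, which cannot be correct in general: when $b_Y=\sigma_Y=1$, the law of $Y$ does not involve $\psi_X$. For this reason we do not reproduce their exponential rate for posterior probabilities. They also state posterior consistency without compactness of $\Theta$, but their assumption (H11)(iii) fails along sufficiently slowly diverging sequences whenever $\Theta$ is unbounded.

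We have not determined the limit law of the estimator of an exponent equal to $1/2$. Nor have we treated random effects or discrete observations.

## Supplementary Material

### S-1. Proof of Lemma 8

Put $l(t)=\log(1+t)$, $\tau(t)=t/(1+t)$ and $B_t=\int_0^t(1+s)^{-1}dW_X(s)$. Let $N_t=\Sigma B_t+\tilde\mu\tau(t)$, where $\tilde\mu_j=\mu_j-\frac12(\Sigma\Sigma^\top)_{jj}$. By Itô's formula, $V=\log X$ solves
$$V_t=V_0+N_t-\alpha l(t)-\int_0^tK(\alpha,V_s)\,dl(s),\qquad K_j(\alpha,v)=\alpha_j(b_j(e^v)-1).\tag{S.1}$$
By (C7), $K$ and its derivatives of order at most two are bounded by $C\min\{1,|e^v|\}$.

*Splitting the noise.* For a small fixed $\epsilon>0$, let
$$x=B_\epsilon,\qquad\omega_t=B_t-\min\{1,\tau(t)/\tau(\epsilon)\}\,x.$$
The path $\omega$ is independent of the Gaussian vector $x$, whose density we call $\varphi$. Define
$$[\omega]=\sup_t(1+t)^{1/2-\gamma}|\omega_\infty-\omega_t|.$$
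This is finite, because $B$ is a Brownian motion run by the clock $\tau$. It has all exponential moments by Fernique's theorem.

For $t\ge\epsilon$, the function $\rho_t=N_\infty-N_t$ depends only on $(\theta,\omega)$. It and its first two $\theta$-derivatives are bounded by $C(1+[\omega])(1+t)^{\gamma-1/2}$.

Since $\inf b_j>0$, we have $V_{j,t}\le C+\sup|N|-c\,l(t)$. Thus $\int_0^\infty|K|\,dl\le C(1+\sup|N|)$. So $\zeta=\lim(V_t+\alpha l(t))$ exists, and
$$|\zeta|\le C(1+|x|+[\omega]).\tag{S.2}$$

*Solving from infinity.* Put $M=1+|\zeta|+[\omega]$. Within this proof, $\Gamma$ denotes $e^{CM}$ with a varying constant $C$. For $t\ge\epsilon$,
$$V_t=\zeta-\alpha l(t)-\rho_t+w_t,\qquad w_t=\int_t^\infty K(\alpha,V_s)\,dl(s).\tag{S.3}$$

Conversely, fix any $\zeta$. Choose $t_0$ with $l(t_0)=CM$, where $C$ is large. The equation for $w$ is then a contraction of the unit ball of $C_b[t_0,\infty)$. Its solution extends uniquely back to $\epsilon$, since $K$ is bounded and Lipschitz. Any solution with $w_t\to0$ lies in that ball for large times, so it coincides with this one. We obtain
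$$|w_t|\le CM,\qquad X_j(t)\le\Gamma(1+t)^{-\alpha_j},\qquad|w_t|\le\Gamma(1+t)^{-2\gamma}.$$

The fixed point is $C^2$ in $(\theta,\zeta)$. In the differentiated equations, the linear coefficient is bounded by $C\min\{1,\Gamma(1+t)^{-2\gamma}\}$, and
$$\int_0^\infty\min\{1,\Gamma(1+t)^{-2\gamma}\}\,dl(t)\le CM.\tag{S.4}$$
The source terms contain only additional powers of $l(t)$ and $\Gamma$, so their integrals are at most $\Gamma$. Gronwall's inequality bounds the first two derivatives of $w$ by $\Gamma$. The matrix $\partial_\zeta V_t$ solves a linear equation with integrable coefficient and has limit $I$, so it is invertible. Hence $\zeta\mapsto V_\epsilon$ is a $C^2$ diffeomorphism of $\mathbb R^n$.

*The density.* On $[0,\epsilon]$, equation (S.1) gives $V_\epsilon=\Sigma x+O(1)$ and $\partial_xV_\epsilon=\Sigma+O(\epsilon)$, uniformly. Choose $\epsilon$ so that $|\Sigma^{-1}\partial_xV_\epsilon-I|\le1/2$. Then $x\mapsto V_\epsilon$ is a global diffeomorphism whose inverse has bounded derivative.

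Consequently $x$ is a $C^2$ function of $(\theta,\zeta)$, bijective in $\zeta$. It satisfies $|x|\le CM$, and its first two derivatives are bounded by $\Gamma$. This defines $X(\theta,\zeta,\omega)$ on $[0,\epsilon]$ as well, and
$$\varrho=\varphi(x)\,|\det\partial_\zeta x|>0.$$
The gradient of $\varrho$ is at most $\Gamma$. Part (a) follows from (S.2) and the Gaussian decay of $\varphi$.

*The functions $G_k$.* Let $\bar X^{[k]}$ solve the first $k$ equations of (S.3) on $[0,\infty)$, with $\rho=0$ and with the remaining coordinates of $X$ set to zero. The estimates above apply to it. Let $G_k(\alpha,y)$ be the value of $h(\bar X^{[k]}(0))$ when $e^\zeta=y$. The equation is autonomous in the time $l$, so uniqueness gives $h(\bar X^{[k]}(t))=G_k(\alpha,y(t))$.

For small $y$, the contraction argument applies with $t_0=0$. It gives $|w|\le C|y|$ and $|\partial_yw|\le C$. Since $\bar X_i^{[k]}(0)=y_ie^{w_i(0)}$, the first two limits in (b) follow.

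For the third limit, put $\Xi=\sum_iy_i\sup_t|\partial_{\alpha_j}w_i|$. Differentiating (S.3) gives
$$|\partial_{\alpha_j}w_i|\le C(1_{i=j}|y|+y_j+\Xi).$$
Multiply by $y_i$ and sum over $i$. This gives $\Xi\le C|y|(y_j+\Xi)$. So for small $y$ we have $|\partial_{\alpha_j}G_k|\le C\,\Xi\le C|y|y_j$, which proves (b).

*The remainders.* Take either $k=n$, or $k=q$ with $\alpha_*\ge1/2-\gamma$. Let $d_t=\max_{j\le k}|\log X_j(t)-\log\bar X_j^{[k]}(t)|$. Subtracting the two equations gives, for $t\ge\epsilon$,
$$d_t\le\Gamma(1+t)^{\gamma-1/2}+C\int_t^\infty\min\{1,\Gamma(1+s)^{-2\gamma}\}\,d_s\,dl(s).$$
The first term accounts for $\rho$ and for the omitted coordinates. By Gronwall's inequality and (S.4), $d_t\le\Gamma(1+t)^{\gamma-1/2}$. Hence
$$|X_j(t)-\bar X_j^{[k]}(t)|\le\Gamma(1+t)^{-1/2-\gamma}\qquad(j\le k).$$
With $k=n$, this proves the bound on $\tilde r$.

For $r$, Taylor's formula gives
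$$h(X)-h(X_1,\dots,X_q,0)=h_*X_*+O\Big(\Gamma|X|X_*+\Gamma\sum_{j\ge q+2}X_j\Big).$$
Also $X_*=y_*(1+O(\Gamma(1+t)^{-2\gamma}))$. By the choice of $\gamma$, each error is at most $\Gamma(1+t)^{-1/2-\gamma}$. On $[0,\epsilon]$ all terms are at most $\Gamma$. This proves (c).

Finally, $|\nabla X(t)|\le\Gamma(1+t)^{-2\gamma}(1+l(t))\le\Gamma$. The same bound holds for $\bar X^{[k]}$ and $y_*$, which proves (d). ∎

### S-2. Proof of Lemma 9

(a) Let
$$e=|\phi-\phi^0|+\sum_{j\le n}\big(|\eta_j-\eta_j^0|+\eta_j^0|\alpha_j-\alpha_j^0|\big).$$
Restrict to $s\in[1/2,1]$. There $y(t)\to0$ uniformly, since $\delta<\min I_1$. Also $|\Delta y_j|\le Ce$. In $\phi G_n(\alpha,y)$, change first $\phi$, then $y$, and then $\alpha$ to their true values. By Lemma 8(b), uniformly,
$$\tilde a=h_0(\phi-\phi^0)+\phi^0\sum_{j\le n}h_j\Big[(\eta_j-\eta_j^0)s^{-\alpha_j}+\eta_j^0(\alpha_j-\alpha_j^0)\frac{s^{-\alpha_j}-s^{-\alpha_j^0}}{\alpha_j-\alpha_j^0}\Big]+o(e).$$
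At $\alpha_j=\alpha_j^0$ the quotient means $-s^{-\alpha_j^0}\log s$.

The intervals $I_j$ are disjoint and exclude $0$. So the constant function, the $n$ powers and the $n$ quotients are linearly independent in $L^2[1/2,1]$. They depend continuously on $\alpha$, which ranges over a compact set. Their Gram matrix is therefore uniformly positive definite. Thus $\|\tilde a\|\ge c\sqrt T\,e$, which implies (a).

(b) Differentiating $\phi G_q(\alpha,y)$, with $y_j=\eta_js^{-\alpha_j}$, shows that the three groups of entries of $\sqrt T\,\nabla_za$ are
$$G_q,\qquad\phi\frac{\eta_j}{\eta_j^0}s^{-\alpha_j}\big(y_j^{-1}\partial_{\alpha_j}G_q-\partial_{y_j}G_q\log s\big),\qquad\phi\,s^{-\alpha_j}\partial_{y_j}G_q.$$
On $|z|\le T^{2\delta}$, the coordinates $\zeta_1,\dots,\zeta_q$ stay near their true values. So $G_q$, $\partial_{y_j}G_q$ and $y_j^{-1}\partial_{\alpha_j}G_q$ are bounded along $y(t)$. This follows from Lemma 8(b) for large $t$, and from compactness for bounded $t$.

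Hence the entries are bounded by $Cs^{-\bar\alpha}$, for any fixed $\bar\alpha\in(\alpha_q^0,1/2)$. For each fixed $s>0$ they converge to $g(s)$, uniformly in $z$. Dominated convergence gives $\|\nabla_za-g_T\|\to0$. Integrating the pointwise bound from $0$ to $z$ gives the bound on $a_t$. ∎
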